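# Separated Continuous Conic Programming: A Sharp Bound on the Duality Gap and a Second-Order Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhang and Yao proved strong duality for a feasible primal-dual pair of separated continuous conic programs (SCCP) on $[0,T]$, assuming that two associated conic programs are strongly feasible and have finite values. They showed that discretization on $m$ equal segments leaves a gap of at most $\Gamma T/(2m)$, for a computable constant $\Gamma$. Assuming finite values and a relaxed Slater condition for just one of the two programs, we determine the exact worst-case gap, in units of $\Gamma$, for every partition. The unique best partition has segment lengths proportional to $1,2,3,\ldots,3,2,1$. Its gap is at most $2\Gamma T/(m(m+2))$, with the same $\Gamma$. For general cones the order $m^{-2}$ cannot be improved, even by adapting the partition to the instance. We also determine which subsets of the four original hypotheses imply strong duality for a feasible pair. Exactly three subsets are minimal, each has two elements, and each yields the rate $O(m^{-2})$.

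**Keywords:** continuous optimization, conic programming, strong duality, graded partition, error bound.

**MSC subject classification:** 90C25, 90C46, 49M25.

## 1 Introduction

We consider the *separated continuous conic program* of Wang, Zhang and Yao [12]:

$$
\begin{array}{lll}
(SCCP) & \max & \int_0^T [(\gamma+(T-t)c)'u(t)+d'x(t)]\,dt\\
& \text{s.t.} & \alpha+ta-\int_0^t Gu(s)\,ds-Fx(t)\in\mathcal K_1,\\
&& b-Hu(t)\in\mathcal K_2,\\
&& u(t)\in\mathcal K_3,\ x(t)\in\mathcal K_4,\quad t\in[0,T].
\end{array}
$$

Here $u$ and $x$ are bounded measurable functions, the $\mathcal K_i$ are finite-dimensional closed convex cones, and the other data are constant. A prime denotes transposition. Non-negative orthants give the separated continuous linear program (SCLP), which models the control of fluid networks. Other cones allow quadratic costs and robust constraints.

Restricting the controls to be piecewise constant and the states to be piecewise linear on a partition $\pi$ turns $(SCCP)$ and its dual into ordinary conic programs. The difference $\Delta(\pi)$ of their values bounds the error of both. The main theorem of [12] (Theorem 3.5 there) states that the even partition $\pi_\epsilon$ into $m$ segments satisfies

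$$
\Delta(\pi_\epsilon)\le \Gamma\epsilon,\qquad \epsilon=\frac{T}{2m}, \tag{1}
$$

and deduces strong duality. The constant $\Gamma$ is computed from two small conic programs, $(CP_1)$ and $(CP_2)$. Besides the existence of feasible initial states, the theorem has four hypotheses: each of these programs is strongly feasible, and each has a finite value.

We improve both the rate and the hypotheses. We assume throughout that $(SCCP)$ and its dual are feasible.

First, suppose that $(CP_1)$ and $(CP_2)$ have finite values and that one of them satisfies a Slater condition on its non-polyhedral constraints. For a partition with segment lengths $h_i$ and midpoints $\bar t_i$, we prove (Theorem 3.6)

$$
\Delta(\pi)\le\kappa(\pi)\,\Gamma,\qquad
\kappa(\pi):=\max_i\frac{h_i^2}{4\min\{\bar t_i,\,T-\bar t_i\}}. \tag{2}
$$

For every partition, some SCLP with $\Gamma>0$ attains equality (Proposition 5.1). The even partition has $\kappa(\pi_\epsilon)=\epsilon$, so (1) is a special case.

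Second, among partitions with $m$ segments, $\kappa$ has a unique minimizer $\pi_m^\star$ (Theorem 4.1). Under the same assumptions,

$$
\Delta(\pi_m^\star)\le\frac{\Gamma T}{2\lfloor (m+1)^2/4\rfloor}\le\frac{2\Gamma T}{m(m+2)}. \tag{3}
$$

The number of segments that guarantees accuracy $\delta$ thus drops from $\lceil \Gamma T/(2\delta)\rceil$ to $\lceil\sqrt{2\Gamma T/\delta}\,\rceil$. A fixed second-order cone instance has error at least $1/(24m^2)$ on every partition with $m$ segments (Proposition 5.2).

Third, two of the four hypotheses are enough for strong duality and an $O(m^{-2})$ gap, with a constant that need not be $\Gamma$. It suffices that one program is strongly feasible with a finite value, or that both are strongly feasible (Theorem 3.7). The other three pairs of hypotheses permit a positive duality gap (Proposition 5.3).

The next two subsections review earlier work and the conic duality theorem we need. The discretization is set up in §2, the gap bounds are proved in §3, and the best partition is found in §4. Sharpness and an application are treated in §5, and §6 concludes.

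### 1.1 Related Literature

Continuous linear programming originates with Bellman [2], and its separated form with Anderson [1]. Pullan [5] developed discretizations that bracket the optimal value of an SCLP. Luo and Bertsimas [4] optimized over the partition itself. Shapiro [8] gave duality conditions for abstract conic linear problems.

In the polyhedral case, Weiss [13] gave an exact simplex-type method. Shindin and Weiss [9, 10, 11] extended the theory to measure-valued controls, for which primal and dual feasibility imply strong duality and attainment. Their discretization estimate [9, §4] is of order $1/m$ on even partitions. Fleischer and Sethuraman [3] used a non-uniform partition for network drainage problems. They obtained cost $(1+\varepsilon)\mathrm{OPT}+\delta$ in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. For general cones, (1) is the best earlier bound that we know of.

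Several ideas below come from this literature. Our auxiliary primal-dual pair is the one in the proof of [12, Theorem 3.5], placed on an arbitrary partition. Lemma 3.2 is a discrete conic counterpart of two polyhedral facts: the objective of the rates linear program decreases over time [13], and the optimal running reward is concave [9, Proposition 5.2]. The use of Slater points to bound discrete solutions, as in Lemma 3.5, appears in [9, §4.3]. The order $m^{-2}$ is familiar from piecewise linear approximation of convex functions; see Rote [7].

The new step is to solve the auxiliary pair on the *bisected* partition and then discard the midpoints. The resulting loss can be bounded sharply because the primal and dual slopes interlace.

### 1.2 Preliminaries on Conic Programming

Write $\mathcal K^*$ for the dual of a cone $\mathcal K$, and $v(P)$ for the optimal value of a problem $(P)$, whether or not it is attained.

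1. A conic program $\max\{e'z: g-Mz\in\mathcal K\}$ is *strongly feasible* if $g-Mz\in\operatorname{int}\mathcal K$ for some $z$. Its dual is $\min\{g'y: M'y=e,\ y\in\mathcal K^*\}$.

2. Suppose $\mathcal K=\mathcal K^P\times\mathcal K^N$ with $\mathcal K^P$ polyhedral; either factor may be absent. The program is *essentially strongly feasible* if, for some feasible $z$, the second component of $g-Mz$ lies in the relative interior of $\mathcal K^N$. When there are several conic constraints, each cone is split in this way. Strongly feasible programs and feasible linear programs are essentially strongly feasible.

3. **Conic duality.** If a program is essentially strongly feasible and has a finite value, then its dual has the same value and attains it. This follows from [6, Theorem 28.2], after introducing a slack variable that ranges over $\mathcal K^N$.

## 2 The Symmetric Dual and Discretization

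The dual in [12], whose clock runs opposite to the primal clock, is

$$
\begin{array}{lll}
(SCCP^*) & \min & \int_0^T[(\alpha+(T-t)a)'p(t)+b'q(t)]\,dt\\
&\text{s.t.}& \int_0^tG'p(s)\,ds+H'q(t)-(\gamma+tc)\in\mathcal K_3^*,\\
&& F'p(t)-d\in\mathcal K_4^*,\\
&& p(t)\in\mathcal K_1^*,\ q(t)\in\mathcal K_2^*,\quad t\in[0,T],
\end{array}
$$

with $p,q$ bounded and measurable. Weak duality, $v(SCCP)\le v(SCCP^*)$, is [12, Proposition 2.1].

**Standing assumption.** Both $(SCCP)$ and $(SCCP^*)$ are feasible.

As in [12], we fix initial states $x^0,q^0$ with

$$
\alpha-Fx^0\in\mathcal K_1,\quad x^0\in\mathcal K_4,\qquad
H'q^0-\gamma\in\mathcal K_3^*,\quad q^0\in\mathcal K_2^*. \tag{4}
$$

For $t\ge0$, define

$$
\begin{array}{lll}
(CP_1[t])&\max& c'U+d'x\\
&\text{s.t.}&\alpha+ta-GU-Fx\in\mathcal K_1,\quad tb-HU\in\mathcal K_2,\quad U\in\mathcal K_3,\quad x\in\mathcal K_4;\\[4pt]
(CP_2[t])&\min& a'P+b'q\\
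&\text{s.t.}&G'P+H'q-\gamma-tc\in\mathcal K_3^*,\quad F'P-td\in\mathcal K_4^*,\quad P\in\mathcal K_1^*,\quad q\in\mathcal K_2^*.
\end{array}
$$

Denote their values by $w_1(t)$ and $w_2(t)$. The programs $(CP_1)$ and $(CP_2)$ are those with $t=T$. For $t\in[0,T]$, put

$$
\Gamma(t):=w_1(t)-w_2(t)+b'q^0-d'x^0,\qquad \Gamma:=\Gamma(T).
$$

This is the constant in (1). It is finite exactly when $(CP_1)$ and $(CP_2)$ both have finite values.

The standing assumption is equivalent to the feasibility of (4), $(CP_1)$ and $(CP_2)$. One direction follows by integrating the controls, and the other by linear interpolation. In particular, it holds in the setting of [12, Theorem 3.5].

Let $\pi=\{0=t_0<\cdots<t_m=T\}$, with $h_i=t_i-t_{i-1}$ and $\bar t_i=(t_{i-1}+t_i)/2$. A *primal path* on $\pi$ is a sequence $(U_i,x_i)_{i=0}^m$ with $(U_0,x_0)=(0,x^0)$ such that, for $u_i:=(U_i-U_{i-1})/h_i$,

$$
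\alpha+t_ia-GU_i-Fx_i\in\mathcal K_1,\quad b-Hu_i\in\mathcal K_2,\quad u_i\in\mathcal K_3,\quad x_i\in\mathcal K_4. \tag{5}
$$

A *dual path* is a sequence $(P_i,q_i)_{i=0}^m$ with $(P_m,q_m)=(0,q^0)$ such that, for $p_i:=(P_{i-1}-P_i)/h_i$,

$$
G'P_i+H'q_i-\gamma-(T-t_i)c\in\mathcal K_3^*,\quad F'p_i-d\in\mathcal K_4^*,\quad p_i\in\mathcal K_1^*,\quad q_i\in\mathcal K_2^*. \tag{6}
$$

The constraints on $u_i,p_i$ apply for $1\le i\le m$, and the others for $0\le i\le m$. The running reward and the running cost are

$$
f_i:=c'U_i+d'x_i,\qquad g_i:=a'P_i+b'q_i.
$$

The discretized problems are

$$
\begin{array}{lll}
(CP_1(\pi))&\max\ \ \gamma'U_m+\sum_{i=1}^m \frac{h_i}{2}(f_{i-1}+f_i)&\text{over primal paths},\\[4pt]
(CP_2(\pi))&\min\ \ \alpha'P_0+\sum_{i=1}^m \frac{h_i}{2}(g_{i-1}+g_i)&\text{over dual paths},
\end{array}
$$

and $\Delta(\pi):=v(CP_2(\pi))-v(CP_1(\pi))$.

These are the programs of [12] in cumulative variables. We index the dual by primal time, so its breakpoints on its own clock are $T-t_i$. This makes no difference for partitions symmetric about $T/2$, such as $\pi_\epsilon$ and $\pi_m^\star$.

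**Lemma 2.1**

(i) *Deleting interior nodes from a primal or dual path gives a path on the coarser partition.*

(ii) *On any paths, $(U_i,x_i)$ is feasible for $(CP_1[t_i])$ and $(P_i,q_i)$ is feasible for $(CP_2[T-t_i])$. Hence $f_i\le w_1(t_i)$ and $g_i\ge w_2(T-t_i)$.*

(iii) $v(CP_1(\pi))\le v(SCCP)\le v(SCCP^*)\le v(CP_2(\pi))$.

**Proof.** The rate on a merged segment is a convex combination of the original rates, which gives (i). Summing the rate constraints with weights $h_i$ gives (ii).

For (iii), which is the bracketing used in [12], interpolate a primal path linearly and set $u=\dot U$, taking one-sided derivatives at the nodes. The result is feasible by convexity. Integration by parts turns its objective into $\gamma'U(T)+\int_0^T(c'U+d'x)\,dt$, which is the objective of $(CP_1(\pi))$. Dual paths are treated in the same way, and weak duality gives the middle inequality. □

**Remark 2.2 (Symmetry).** Negating the objective of $(SCCP^*)$ gives an SCCP, through the substitution

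$$
(\gamma,c,d,\alpha,a,b,G,F,H)\mapsto-(\alpha,a,b,\gamma,c,d,G',H',F'),
$$

$$
(\mathcal K_1,\mathcal K_2,\mathcal K_3,\mathcal K_4)\mapsto(\mathcal K_3^*,\mathcal K_4^*,\mathcal K_1^*,\mathcal K_2^*).
$$

If we also exchange $x^0$ with $q^0$ and reflect $\pi$ about $T/2$, then $(w_1,w_2)$ becomes $(-w_2,-w_1)$ and $f_i$ becomes $-g_{m-i}$. The numbers $\Gamma$, $\Delta(\pi)$ and $\kappa(\pi)$ are unchanged.

## 3 Duality Theory

### 3.1 An Auxiliary Pair and Interlacing Slopes

Bisect every segment of $\pi$. The new partition has $n=2m$ segments, with nodes $\tau_{2i}=t_i$ and $\tau_{2i-1}=\bar t_i$, and lengths $k_j=\tau_j-\tau_{j-1}$. In this section, paths are taken on the bisected partition unless stated otherwise. Consider

$$
\begin{array}{lll}
(AP)&\max\ \ \Phi:=\gamma'U_n+\sum_{j=1}^n k_jf_j&\text{over primal paths},\\[4pt]
(AD)&\min\ \ \Psi:=\alpha'P_0+\sum_{j=1}^n k_jg_{j-1}&\text{over dual paths}.
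\end{array}
$$

Call a primal path and a dual path an *$\eta$-optimal pair* if $\Psi-\Phi\le\eta$. We use approximate solutions because our hypotheses do not guarantee that both values are attained.

For $1\le l\le n$ and $0\le j\le n$, define

$$
\begin{aligned}
A_{l,j}&:=p_l'(\alpha+\tau_ja-GU_j)-d'x_j,\\
B_{l,j}&:=u_l'\big(G'P_j-\gamma-(T-\tau_j)c\big)+b'q_j.
\end{aligned}
$$

All these numbers are non-negative by (5) and (6), since

$$
\begin{aligned}
A_{l,j}&=p_l'(\alpha+\tau_ja-GU_j-Fx_j)+(F'p_l-d)'x_j,\\
B_{l,j}&=u_l'\big(G'P_j+H'q_j-\gamma-(T-\tau_j)c\big)+(b-Hu_l)'q_j.
\end{aligned}
$$

**Lemma 3.1** *Every pair of paths satisfies*

$$
\Psi-\Phi=\sum_{j=1}^nk_j(A_{j,j}+B_{j,j-1})\ge0. \tag{7}
$$

*If $(CP_1)$ or $(CP_2)$ is essentially strongly feasible, then $\eta$-optimal pairs exist for every $\eta>0$.*

**Proof.** Changing the order of summation gives

$$
\sum_jk_jp_j'GU_j=\sum_jk_jP_{j-1}'Gu_j,
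$$

$$
\sum_jk_j\tau_jp_j=\sum_jk_jP_{j-1},\qquad
\sum_jk_j(T-\tau_{j-1})u_j=\sum_jk_jU_j.
$$

Together with $\sum_jk_jp_j=P_0$ and $\sum_jk_ju_j=U_n$, these identities yield (7).

Regard $(AP)$ as a conic program in $(u_j,x_j)_{j=1}^n$. Assign the multiplier $k_jp_j$ to its $j$th $\mathcal K_1$-constraint, and $k_jq_{j-1}$ to its $j$th $\mathcal K_2$-constraint. By the same identities, the coefficients of $u_j$ and $x_j$ in the Lagrangian are

$$
-k_j\big(G'P_{j-1}+H'q_{j-1}-\gamma-(T-\tau_{j-1})c\big)\quad\text{and}\quad -k_j(F'p_j-d),
$$

and the constant term is $\Psi$. Thus $(AD)$ is the conic dual of $(AP)$.

Any feasible point $(\bar U,\bar x)$ of $(CP_1)$ gives the primal path

$$
(U_j,x_j)=\Big(1-\frac{\tau_j}{T}\Big)(0,x^0)+\frac{\tau_j}{T}(\bar U,\bar x). \tag{8}
$$

Dual paths exist for the same reason, so both values are finite by (7).

By symmetry, we may assume that $(\bar U,\bar x)$ is essentially strongly feasible. The path (8) has $u_j=\bar U/T$. For $j\ge1$, its state and its $\mathcal K_1$-slack are convex combinations that put positive weight on those of $(\bar U,\bar x)$. All its non-polyhedral components with $j\ge1$ therefore lie in the corresponding relative interiors. Conic duality gives $v(AP)=v(AD)$. □

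Define the slopes

$$
s_j:=\frac{f_j-f_{j-1}}{k_j},\qquad r_j:=\frac{g_{j-1}-g_j}{k_j},\qquad j=1,\ldots,n.
$$

**Lemma 3.2** *Let $k=\min_jk_j$. For an $\eta$-optimal pair, each term of the sequence*

$$
s_1,\ r_1,\ s_2,\ r_2,\ \ldots,\ s_n,\ r_n \tag{9}
$$

*exceeds the preceding term by at most $2\eta/k^2$.*

**Proof.** Let $L(u,p):=c'u+a'p-p'Gu$. Direct subtraction gives, for $1\le l,j\le n$,

$$
A_{l,j}-A_{l,j-1}=k_j\big(L(u_j,p_l)-s_j\big),\qquad
B_{l,j}-B_{l,j-1}=k_j\big(L(u_l,p_j)-r_j\big).
$$

By (7), $A_{j,j}$ and $B_{j,j-1}$ are at most $\eta/k$. All the $A$'s and $B$'s are non-negative. With $\zeta=\eta/k^2$, the differences $A_{j,j}-A_{j,j-1}$ and $B_{j,j}-B_{j,j-1}$ therefore give

$$
s_j+\zeta\ \ge\ L(u_j,p_j)\ \ge\ r_j-\zeta.
$$

For $j<n$, the differences $B_{j+1,j}-B_{j+1,j-1}$ and $A_{j,j+1}-A_{j,j}$ give

$$
r_j+\zeta\ \ge\ L(u_{j+1},p_j)\ \ge\ s_{j+1}-\zeta. \qquad\square
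$$

**Proposition 3.3** *There is a constant $C_\pi$, depending only on $\pi$, such that every $\eta$-optimal pair and every real $\rho$ satisfy*

$$
\Delta(\pi)\le\kappa(\pi)\Big[\max_{0\le l\le n}\big(f_l-f_0-\rho\tau_l\big)+\max_{0\le l\le n}\big(g_n-g_l+\rho(T-\tau_l)\big)\Big]+C_\pi\eta. \tag{10}
$$

*For the even partition, also*

$$
\Delta(\pi_\epsilon)\le\epsilon\,(f_1-f_0+g_n-g_{n-1})+C_{\pi_\epsilon}\eta. \tag{11}
$$

**Proof.** Keep only the even-numbered nodes of both paths. By Lemma 2.1(i), this gives feasible solutions of $(CP_1(\pi))$ and $(CP_2(\pi))$. Since $k_{2i-1}=k_{2i}=h_i/2$, their objective values are

$$
\Phi-\sum_{i=1}^m\frac{h_i}{2}(f_{2i-1}-f_{2i-2})\quad\text{and}\quad
\Psi+\sum_{i=1}^m\frac{h_i}{2}(g_{2i}-g_{2i-1}).
$$

Consequently,

$$
\Delta(\pi)\le\eta+S,\qquad S:=\sum_{i=1}^m\frac{h_i^2}{4}(s_{2i-1}-r_{2i}). \tag{12}
$$

We first bound $S$ for an arbitrary non-increasing real sequence (9). The intervals $I_i=(r_{2i},s_{2i-1})$ are then disjoint, and

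$$
S=\int_{-\infty}^{\infty}\omega(\lambda)\,d\lambda,\qquad
\omega(\lambda):=\sum_i\frac{h_i^2}{4}\,\mathbf 1\{\lambda\in I_i\}.
$$

If $\lambda\in I_i$, then $s_j>\lambda$ for all $j\le2i-1$, and the corresponding segments have total length $\bar t_i$. Also $r_j<\lambda$ for all $j\ge2i$, and those segments have total length $T-\bar t_i$. By the definition of $\kappa=\kappa(\pi)$, every $\lambda$ therefore satisfies

$$
\omega(\lambda)\le\kappa\sum_jk_j\mathbf 1\{s_j>\lambda\}\qquad\text{and}\qquad
\omega(\lambda)\le\kappa\sum_jk_j\mathbf 1\{r_j<\lambda\}.
$$

Integrate the first inequality over $\lambda>\rho$ and the second over $\lambda<\rho$. This gives

$$
S\le\kappa\sum_jk_j\big[(s_j-\rho)^++(\rho-r_j)^+\big].
$$

As $(s_j)$ and $(r_j)$ are non-increasing, we can rewrite this as

$$
S\le\kappa\Big[\max_{0\le l\le n}\sum_{j\le l}k_j(s_j-\rho)+\max_{0\le l\le n}\sum_{j>l}k_j(\rho-r_j)\Big]. \tag{13}
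$$

For the even partition, $h_i^2/4=\epsilon^2$, and disjointness of the $I_i$ also gives

$$
S\le\epsilon^2(s_1-r_n). \tag{14}
$$

Now take the slopes of an $\eta$-optimal pair. Replacing (9) by its running minimum makes it non-increasing, and by Lemma 3.2 changes each term by at most $4n\eta/k^2$. Both sides of (13) and (14) are Lipschitz functions of the slopes, with constants depending only on $\pi$. Hence these inequalities hold for the actual slopes, up to an additive multiple of $\eta$ that depends only on $\pi$. The sums in (13) telescope to the expressions in (10), and $k_1=k_n=\epsilon$ in (14). Combining with (12) proves both claims. □

### 3.2 Strong Duality

It remains to bound the bracket in (10) independently of the partition. The next two lemmas do this under different hypotheses.

**Lemma 3.4** *Suppose one of $(CP_1)$ and $(CP_2)$ is essentially strongly feasible and has a finite value. Then there is a real $\rho$ such that, for all $t\in[0,T]$,*

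$$
w_1(t)\le w_1(T)-(T-t)\rho,\qquad w_2(t)\ge w_2(T)-(T-t)\rho. \tag{15}
$$

**Proof.** The symmetry of Remark 2.2 exchanges the two inequalities and changes the sign of $\rho$. We may therefore assume that the hypothesis holds for $(CP_1)$. By conic duality, there are $p^\circ\in\mathcal K_1^*$ and $q^\circ\in\mathcal K_2^*$ with

$$
G'p^\circ+H'q^\circ-c\in\mathcal K_3^*,\qquad F'p^\circ-d\in\mathcal K_4^*,\qquad w_1(T)=\alpha'p^\circ+T\rho,
$$

where $\rho:=a'p^\circ+b'q^\circ$. The same point is feasible for the conic dual of $(CP_1[t])$. Thus $w_1(t)\le\alpha'p^\circ+t\rho$, which is the first inequality.

If $(P,q)$ is feasible for $(CP_2[t])$, then $(P,q)+(T-t)(p^\circ,q^\circ)$ is feasible for $(CP_2[T])$, with objective value $a'P+b'q+(T-t)\rho$. This gives the second inequality. □

**Lemma 3.5** *If $(CP_2)$ is strongly feasible, then the $f_j$ are bounded above, uniformly over all partitions and all $1$-optimal pairs. If $(CP_1)$ is strongly feasible, then the $g_j$ are bounded below in the same sense.*

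**Proof.** By symmetry it suffices to prove the first statement. A strongly feasible point $(\bar P,\bar q)$ of $(CP_2)$ is feasible for $(CP_2[T+\theta])$ for some $\theta>0$. Pairing its constraints with those in Lemma 2.1(ii), we get

$$
\gamma'U_j+(T+\theta)f_j\le\bar P'(GU_j+Fx_j)+\bar q'HU_j\le\alpha'\bar P+\tau_j(a'\bar P+b'\bar q).
$$

By (4) and (5), $\gamma'u_l\le (q^0)'Hu_l\le b'q^0$ for every $l$. Hence $\gamma'(U_n-U_j)\le(T-\tau_j)b'q^0$. With $M=\max_jf_j$, it follows that

$$
\gamma'U_n+(T+\theta)M\le\alpha'\bar P+T\max\{a'\bar P+b'\bar q,\ b'q^0\}.
$$

On the other hand, a $1$-optimal pair has $\Phi\ge v(AP)-1$. Comparison with the path (8), for a fixed $(\bar U,\bar x)$, gives

$$
\gamma'U_n+TM\ge\Phi\ge\gamma'\bar U+T\min\{d'x^0,\ c'\bar U+d'\bar x\}-1.
$$

Subtracting the last two displays bounds $\theta M$ independently of the partition and the pair. □

**Theorem 3.6** *Let $(SCCP)$ and $(SCCP^*)$ be feasible. Suppose $(CP_1)$ and $(CP_2)$ have finite values, and at least one of them is essentially strongly feasible. Then every partition $\pi$ satisfies*

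$$
\Delta(\pi)\le\kappa(\pi)\,\Gamma.
$$

*The even partition also satisfies $\Delta(\pi_\epsilon)\le\epsilon\,\Gamma(\epsilon)\le\epsilon\,\Gamma$. In particular, $v(SCCP)=v(SCCP^*)$.*

**Proof.** Take $\rho$ from Lemma 3.4 and an $\eta$-optimal pair from Lemma 3.1. By Lemma 2.1(ii) and (15), for every $l$,

$$
\begin{aligned}
f_l-f_0-\rho\tau_l&\le w_1(T)-\rho T-d'x^0,\\
g_n-g_l+\rho(T-\tau_l)&\le b'q^0-w_2(T)+\rho T.
\end{aligned}
$$

The right-hand sides add up to $\Gamma$. Substitute in (10) and let $\eta\downarrow0$, with $\pi$ fixed.

For the even partition, Lemma 2.1(ii) gives $f_1\le w_1(\epsilon)$ and $g_{n-1}\ge w_2(\epsilon)$. Thus (11) yields $\Delta(\pi_\epsilon)\le\epsilon\Gamma(\epsilon)$, and (15) yields $\Gamma(\epsilon)\le\Gamma$. Strong duality follows from Lemma 2.1(iii) as $\epsilon\to0$. □

For an SCLP, essential strong feasibility is just feasibility. The next theorem covers cases in which $\Gamma$ may be infinite.

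**Theorem 3.7** *Let $(SCCP)$ and $(SCCP^*)$ be feasible, and suppose one of the following holds:*

(a) *$(CP_1)$ is strongly feasible and has a finite value;*

(b) *$(CP_2)$ is strongly feasible and has a finite value;*

(c) *$(CP_1)$ and $(CP_2)$ are both strongly feasible.*

*Then there is a finite constant $C$, independent of $\pi$, such that $\Delta(\pi)\le C\kappa(\pi)$ for every partition. In particular, $v(SCCP)=v(SCCP^*)$.*

**Proof.** In each case Lemma 3.1 provides $\eta$-optimal pairs for $0<\eta\le1$. Apply (10) with $\rho=0$, and recall that $f_0=d'x^0$ and $g_n=b'q^0$. It is then enough to bound the $f_j$ above and the $g_j$ below, uniformly in $\pi$ and $\eta$.

In case (c), Lemma 3.5 gives both bounds. In case (a), it gives the bound on $g_j$, while Lemmas 2.1(ii) and 3.4 give the bound on $f_j$. Case (b) is symmetric. Now let $\eta\downarrow0$. Strong duality follows because $\kappa(\pi_\epsilon)=\epsilon$. □

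## 4 Approximation Algorithm

Put

$$
N_m:=\sum_{i=1}^m\min\{i,\,m+1-i\}=\Big\lfloor\frac{(m+1)^2}{4}\Big\rfloor\ge\frac{m(m+2)}{4}.
$$

Let $\pi_m^\star$ be the partition with segment lengths

$$
h_i=\frac{T}{N_m}\min\{i,\,m+1-i\},\qquad i=1,\ldots,m.
$$

**Theorem 4.1** *Every partition $\pi$ with $m$ segments has $\kappa(\pi)\ge T/(2N_m)$, with equality exactly when $\pi=\pi_m^\star$. Consequently, (3) holds under the hypotheses of Theorem 3.6, and $\Delta(\pi_m^\star)=O(m^{-2})$ under those of Theorem 3.7.*

**Proof.** Write $\kappa=\kappa(\pi)$. We show by induction that $h_i\le2\kappa i$. If this holds for all smaller indices, then $t_{i-1}\le\kappa i(i-1)$; the latter is also true for $i=1$. The inequality $h_i^2\le4\kappa\bar t_i$ now gives

$$
h_i^2-2\kappa h_i\le4\kappa t_{i-1}\le4\kappa^2i(i-1).
$$

That is, $(h_i-2\kappa i)(h_i+2\kappa(i-1))\le0$, which completes the induction.

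Reflection gives $h_i\le2\kappa(m+1-i)$. Summing the smaller of the two bounds over $i$, we obtain $T\le2\kappa N_m$. Equality forces $h_i=2\kappa\min\{i,m+1-i\}$ for every $i$, and hence $\pi=\pi_m^\star$.

Conversely, on $\pi_m^\star$ and for $i\le(m+1)/2$, we have $h_i=iT/N_m$ and $\bar t_i=i^2T/(2N_m)\le T/2$. The $i$th ratio in (2) is therefore $T/(2N_m)$. By reflection, so are the remaining ratios. □

Under the hypotheses of Theorem 3.6, this gives the following algorithm for a target accuracy $\delta>0$.

1. Find $x^0,q^0$ satisfying (4), and compute $\Gamma$ from $(CP_1)$ and $(CP_2)$. An upper bound on $\Gamma$ is sufficient.
2. Set $m=\max\{1,\lceil\sqrt{2\Gamma T/\delta}\,\rceil\}$.
3. Solve $(CP_1(\pi_m^\star))$ and $(CP_2(\pi_m^\star))$, and interpolate the resulting paths linearly.

The output is feasible for $(SCCP)$ and $(SCCP^*)$ at every time. Its gap is at most $\delta$ plus the optimality tolerances used in step 3.

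For a given $m$, the conic programs have the same size and structure as those in [12], so the saving comes entirely from the location of the nodes. For example, when $\Gamma T/\delta=10^6$, the bound (1) calls for $500{,}000$ segments, while step 2 uses $1{,}415$.

## 5 Examples

### 5.1 Sharpness of the Error Bound

**Proposition 5.1** *For every partition $\pi$, there is an SCLP with scalar variables for which $(CP_1)$ and $(CP_2)$ are strongly feasible, $0<\Gamma<\infty$, and $\Delta(\pi)=\kappa(\pi)\Gamma$.*

**Proof.** Let $i$ attain the maximum in (2). By Remark 2.2, we may assume that $\sigma:=\bar t_i\le T/2$. Take all cones to be $\Re_+$, and set

$$
\alpha=\sigma,\qquad a=d=\gamma=0,\qquad b=c=F=G=H=1,\qquad x^0=q^0=0.
$$

The program $(CP_1)$ maximizes $U$ subject to $U+x\le\sigma$ and $U\le T$. The program $(CP_2)$ minimizes $q$ subject to $P+q\ge T$. All variables are non-negative. Both programs are strongly feasible, and $\Gamma=\sigma$.

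Let $Q_\pi$ denote the trapezoidal rule on $\pi$, and put

$$
V:=\int_0^T\min\{t,\sigma\}\,dt=\sigma T-\frac{\sigma^2}{2}.
$$

Every primal path on $\pi$ has $U_l\le\min\{t_l,\sigma\}$. Hence

$$
v(CP_1(\pi))\le Q_\pi[\min\{t,\sigma\}]=V-\frac{h_i^2}{8}.
$$

For a dual path on $\pi$, set $\theta=T-P_0\le T$. Since $P_l\le P_0$, we have $q_l\ge(\theta-t_l)^+$. Its objective value is therefore at least

$$
\psi(\theta):=\sigma(T-\theta)+Q_\pi[(\theta-t)^+].
$$

The function $\psi$ is decreasing on $(-\infty,0]$ and affine between consecutive nodes. At the nodes,

$$
\psi(t_l)=V+\frac{(t_l-\sigma)^2}{2}\ge V+\frac{h_i^2}{8}.
$$

It follows that $\Delta(\pi)\ge h_i^2/4=\kappa(\pi)\Gamma$. Theorem 3.6 gives equality. □

Thus $\kappa(\pi)$ is exactly the largest value of $\Delta(\pi)/\Gamma$ over the instances of Theorem 3.6 with $\Gamma>0$. By Theorem 4.1, $\pi_m^\star$ is the unique partition with $m$ segments that minimizes this worst case.

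The even partition can also be of first order on a single fixed instance. In the example above, fix $\sigma$ and change $H$ to $0$. Both programs remain strongly feasible, and $\Gamma=\sigma$. Now $v(SCCP)=\sigma T$, whereas $v(CP_1(\pi_\epsilon))=\sigma(T-\epsilon)$ for every $m$.

The next example shows that adapting the partition to the data cannot improve the order in (3). From here on, subscripts on $u$, $U$ and $q$ denote coordinates.

**Proposition 5.2** *There is a second-order cone instance with $T=\Gamma=1$, and with $(CP_1)$ and $(CP_2)$ strongly feasible, such that every partition with $m$ segments satisfies*

$$
v(SCCP)-v(CP_1(\pi))\ge\frac1{24m^2}.
$$

**Proof.** Take

$$
\begin{gathered}
T=\alpha=F=1,\quad a=d=0,\quad G=(1\ \ 0),\quad b-Hu=(1,u_2,u_1)',\\
\mathcal K_1=\mathcal K_4=\Re_+,\qquad \mathcal K_3=\Re_+^2.
\end{gathered} \tag{16}
$$

Let $\gamma=(0,-1)'$ and $c=(1,0)'$, and let $\mathcal K_2$ be the self-dual cone $\{z:z_1,z_2\ge0,\ 2z_1z_2\ge z_3^2\}$.

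The point $U=(\frac12,1)'$, $x=\frac14$ is strongly feasible for $(CP_1)$. The point $P=2$, $q=(1,\frac12,0)'$ is strongly feasible for $(CP_2)$. The two optimal values are $1$ and $0$, so $x^0=0$ and $q^0=0$ give $\Gamma=1$.

Since $u_2\ge u_1^2/2$, the primal integrand satisfies

$$
(1-t)u_1-u_2\le\tfrac12(1-t)^2-\tfrac12\big(u_1-(1-t)\big)^2.
$$

The choice $u_1=1-t$, $u_2=u_1^2/2$, $x=0$ is feasible, so $v(SCCP)=1/6$. A control that is constant on a segment of length $h_i$ loses at least $h_i^3/24$ there. Finally, $\sum_ih_i^3\ge m^{-2}$ by convexity. □

### 5.2 Sharpness of the Hypotheses

For $i=1,2$, let $S_i$ be the hypothesis that $(CP_i)$ is strongly feasible, and $V_i$ the hypothesis that it has a finite value. The theorem of [12] assumes all four.

**Proposition 5.3** *A subset of $\{S_1,S_2,V_1,V_2\}$ implies strong duality for all feasible primal-dual pairs if and only if it contains $\{S_1,V_1\}$, $\{S_2,V_2\}$ or $\{S_1,S_2\}$.*

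**Proof.** Sufficiency is Theorem 3.7. Every other subset is contained in $\{S_1,V_2\}$, $\{S_2,V_1\}$ or $\{V_1,V_2\}$. By symmetry, it is enough to give counterexamples for the first and the last.

*A gap under $S_1$ and $V_2$.* Use the data (16), with $\gamma=(1,-1)'$, $c=(0,1)'$ and the power cone

$$
\mathcal K_2=\{z:\ z_1,z_2\ge0,\ z_1^2z_2\ge|z_3|^3\}.
$$

The zero solution is primal feasible, and $U=(\frac12,1)'$, $x=\frac14$ verifies $S_1$. The integrand is $u_1-tu_2$, with $u_2\ge u_1^3$. Hence

$$
v(SCCP)\le\int_0^1\max_{y\ge0}(y-ty^3)\,dt=\int_0^1\frac{2}{3\sqrt{3t}}\,dt=\frac4{3\sqrt3}<1.
$$

Writing $P(t)=\int_0^tp(s)\,ds$, the dual minimizes $P(1)+\int_0^1q_1(t)\,dt$ subject to

$$
P(t)\ge1+q_3(t),\qquad q_2(t)\le1-t,\qquad p(t)\ge0,\qquad q(t)\in\mathcal K_2^*.
$$

Since $|z_3|\le z_1+z_2$ on $\mathcal K_2$, the choice $p=1$, $q(t)=(1-t)(1,1,-1)'$ is feasible. Every $q\in\mathcal K_2^*$ has $q_1,q_2\ge0$. In particular $V_2$ holds, since $(CP_2)$ minimizes $q_1$.

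At $t=1$ the constraints force $q_2=0$. Pairing $q(1)$ with $(1,|y|^3,y)'\in\mathcal K_2$ gives $q_1(1)+yq_3(1)\ge0$ for all real $y$, so $q_3(1)=0$. Therefore $P(1)\ge1$, and $v(SCCP^*)\ge1$.

*A gap under $V_1$ and $V_2$.* We embed a standard finite-dimensional duality gap. Let $\alpha,a,c,d,F,G$ vanish, and take

$$
\mathcal K_1=\mathcal K_4=\Re_+,\qquad \mathcal K_3=\Re^2,\qquad
\mathcal K_2=\{z\in\Re^4:\ z_1\ge\|(z_2,z_3)\|,\ z_4\ge0\},
$$

with $\gamma=(-1,0)'$ and $b-Hu=(u_2,u_1,u_2,1+u_1)'$. The primal is feasible and forces $u_1=0$, so its value is $0$.

The dual requires $q_1+q_3=0$ and $q_2+q_4=1$, and $q=(0,0,0,1)'$ is feasible. These constraints force $q_2=0$ and $q_4=1$, so the dual value is $T$. Here $v(CP_1)=0$ and $v(CP_2)=1$. □

### 5.3 A Fluid Network

The numerical example in [12, §5.3] minimizes $\int_0^T\|x(t)-\hat d\|^2dt$ subject to

$$
x(t)=\alpha+ta-GU(t)\ge0,\qquad Hu(t)\le b,\qquad u(t)=\dot U(t)\ge0.
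$$

The data are $\alpha=(50,20,120)'$, $\hat d=(30,10,80)'$, $a=0.01(1,1,1)'$, $b=(1,1)'$, and

$$
Gu=(u_1,\ u_2-u_1,\ u_3-u_2)',\qquad Hu=(0.4u_1+0.2u_3,\ 0.8u_2)'.
$$

The gaps reported in Table 1 of [12] fall by a factor of about four when $m$ doubles, which (1) does not explain. Moreover, the conic formulation [12, (29)] contains equality constraints, so its cone $\mathcal K_1$ has empty interior and $(CP_1)$ is not strongly feasible.

Theorem 3.6 does apply to that formulation. Taking $U=0$ and making the second-order cone constraints strict shows that $(CP_1)$ is essentially strongly feasible. Its value is finite because the squared distance is non-negative. Since $\gamma=0$, we may take $q^0=0$, and the point $T(p^\circ,q^\circ)$ from the proof of Lemma 3.4 is feasible for $(CP_2)$.

The control $\bar u=0.01(1,2,3)'$ satisfies $G\bar u=a$ and $H\bar u\le b$. Pairing it with the first constraint of $(CP_2[t])$, in which $\gamma=c=0$, gives $w_2(t)\ge0$.

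Choose the initial state so that its second-order cone constraints are tight. Convexity of the squared norm then gives

$$
\Gamma(t)\le\max_{U\ge0,\ HU\le tb}2(\alpha-\hat d)'(GU-ta)
\le\max_{U\ge0,\ HU\le tb}(20U_1-60U_2+80U_3)=400t.
$$

Theorem 3.6 therefore yields $\Delta(\pi_\epsilon)\le400\epsilon^2=100T^2/m^2$. For this network, even partitions already give second-order convergence.

## 6 Concluding Remarks

Under the hypotheses of Theorem 3.6, the worst-case discretization gap of an SCCP is exactly $\kappa(\pi)\Gamma$. A segment contributes its squared length divided by its distance from the nearer end of the horizon. Equal segments are thus too long near the two ends, and grading them arithmetically improves the gap from order $1/m$ to the optimal order $1/m^2$.

The proofs use the constancy of the data, and the lower bounds concern piecewise constant controls. They do not rule out faster convergence for richer classes of controls. Our results concern objective values, so they do not settle the question raised in [12] of whether the discrete optimal solutions themselves converge.
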